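# THE BEST POSSIBLE RATE IN THE GLIVENKO–CANTELLI THEOREM UNDER SUMMABLE LEVELWISE MIXING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,X_2,\dots$ be random vectors of $\mathbb R^p$ with common law $\mu$ and continuous distribution function $F$. Vectors are compared coordinate by coordinate, and we put

$$F_n(x)=n^{-1}\sum_{i=1}^n1_{[X_i\le x]},\qquad D_n=\sup_{x\in\mathbb R^p}|F_n(x)-F(x)|,\qquad \theta_n=(n^{-1}\log n)^{1/2}.$$

For independent observations, $D_n=O((n^{-1}\log\log n)^{1/2})$ almost surely (Kiefer [7]). This remains true for stationary $\alpha$-mixing sequences whose coefficients decrease like a large enough power (Philipp [10], Philipp and Pinzur [11]). Weak convergence holds as soon as $\alpha(k)=O(k^{-1-\delta})$ (Rio [13], Bücher [2]). For $p=1$ and summable coefficients, $ED_n^2=O(n^{-1}\log^2n)$ ([13], Proposition 7.1), and $D_n=o(n^{-r})$ almost surely for every $r<1/2$ (Zähle [16]). Classes of functions are treated by Dedecker, Kroll, Merlevède and Wendler [4].

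All these works control the dependence between indicators taken at *different* levels $x$. So do the weaker coefficients of Dedecker and Prieur [5].

Rahmania [12] proceeds differently. On compact sets and for a bounded density, that paper obtains the rate $k_n^{1/2}\theta_n$ under $\alpha$-mixing, where $k_n$ is a block length, and polynomial bounds under absolute regularity. The proofs apply an exponential inequality at each point of a grid and add the probabilities. They therefore use only the mixing of the $0$–$1$ sequence $(1_{[X_i\le x]})_i$, *for each level $x$ separately*. We call this levelwise mixing. Conditions bearing on one level at a time are familiar in extreme value theory (Leadbetter [9]).

The purpose of this paper is to find how far the rates of [12] can be improved under levelwise mixing. We show that $k_n$, the compact set and the density can all be removed. More precisely, a nonincreasing bound on the levelwise coefficients guarantees the rate $\theta_n$ if and only if it is summable.

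The logarithm, which looks like a mere cost of the grid, cannot be removed. We construct a stationary absolutely regular sequence with a bounded density whose indicators are *independent* at every level, and for which $\limsup D_n/\theta_n=\sqrt p/2$. This is exactly the constant given by the union bound.

Lai and Robbins [8] showed that a union bound can be attained by coupling given laws freely. Here the coupling must be monotone in $x$, stationary and mixing. We know of no earlier example of this kind.

**2. Results.** For $x\in\mathbb R^p$, let $\mathcal M_a^b(x)$ be the $\sigma$-algebra generated by the events $[X_i\le x]$, $a\le i\le b$. The levelwise coefficients are

$$\bar\alpha(k)=\sup_{x}\ \sup_m\ \sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal M_1^m(x),\ B\in\mathcal M_{m+k}^\infty(x)\}.\tag{2.1}$$

By passage to the limit, $x$ may be allowed infinite coordinates.

Let $\beta(k)$ be the supremum over $m$ of the total variation distance between the joint law of $((X_i)_{i\le m},(X_i)_{i\ge m+k})$ and the product of its two marginals. Absolute regularity means $\beta(k)\to0$. If $\alpha$ is the usual strong mixing coefficient, then $\bar\alpha\le\alpha\le\beta$.

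Throughout, $F$ is continuous. We consider two assumptions, neither of which includes stationarity.

(H1) For each $x$, the events $[X_i\le x]$, $i\ge1$, are independent; that is, $\bar\alpha(1)=0$.

(H2) $\bar\alpha(k)\le a(k)$ for all $k\ge1$, where $a$ is a given nonnegative nonincreasing sequence.

**Theorem 1.** *(i) Under (H1), $\limsup\theta_n^{-1}D_n\le\sqrt p/2$ with probability one.*

*(ii) For every $p\ge1$ there is a strictly stationary absolutely regular sequence which satisfies (H1), has a bounded density vanishing outside $C=[0,2]^p$, and is such that*

$$\limsup_{n\to\infty}\ \theta_n^{-1}\sup_{x\in C}|F_n(x)-F(x)|=\frac{\sqrt p}2\quad\text{with probability one.}\tag{2.2}$$

**Theorem 2.** *(i) Under (H2), if $V=1+\sum_ka(k)<\infty$, then*

$$\limsup_{n\to\infty}\theta_n^{-1}D_n\le c_p\sqrt V\quad\text{with probability one,}\tag{2.3}$$

*where $c_p$ depends only on $p$.*

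*(ii) If $\sum_k a(k)=\infty$, there is for every $p$ a strictly stationary sequence, uniformly distributed on $[0,1]^p$ and satisfying (H2), such that $\limsup\theta_n^{-1}D_n=\infty$ with probability one.*

Theorem 2(i) contains both theorems of [12]. The first of them assumes $n\,\alpha(k_n)^{2k_n/3n}\le Ak_n$ and $k_n\log n=o(n)$, whence $\alpha(n)\le\alpha(k_n)\le n^{-2}$ for large $n$. The second assumes $\sum n^{1+\lambda p}\beta(m_n)<\infty$ with $m_n\le n$ and $\lambda\ge1/2$, whence $\sum\beta(n)<\infty$.

The optimality statements concern levelwise assumptions. We claim no rate for $\beta(k)$ in Theorem 1(ii), and by [10], [11] a fast rate is impossible. The sequence of Theorem 2(ii) is not claimed to be mixing as a whole.

**3. Proofs.** Lemma 1 recalls two known inequalities. Lemmas 2 to 4 construct the basic example, and Lemmas 5 and 6 serve for (2.3). The letter $c$ denotes positive constants which may change from line to line.

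**Lemma 1.** *(a) (Hoeffding [6].) If the $Y_i$ are independent and centered, and $Y_i$ takes its values in an interval of length $b_i$, then*
$$P\Big(\max_{k\le n}|Y_1+\dots+Y_k|\ge t\Big)\le2\exp\Big(-2t^2\Big/\sum_{i\le n} b_i^2\Big).$$

*(b) (Rio [13], Theorem 3.1.) If the $Y_i$ are centered, $|Y_i|\le1$, and their strong mixing coefficients are at most $a(k)$, then $E\max_{k\le n}(Y_1+\dots+Y_k)^2\le c_0Vn$, with $c_0$ absolute.*

By (a), the largest modulus of $M\ge2$ sums of that type has $L^3$ norm at most $c(\sum b_i^2\log M)^{1/2}$, however these sums depend on one another.

**Lemma 2.** *There is a function $\psi$, tending to $0$ at infinity, with the following property. For $l\ge1$ and $\frac14\le x<y\le\frac34$, there is a nondecreasing right-continuous process $(R(z))_{x\le z\le y}$ such that every $R(z)$ has the law $\mathrm{Bin}(l,z)$, and the law of $(R(x),R(y))$ is within $\psi((y-x)\sqrt l)$ of the product of its marginals in total variation.*

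*Proof.* Let $b_z(k)=P(\mathrm{Bin}(l,z)\le k)$. We take
$$R(z)=\#\{0\le k<l:\ b_z(k)\le W(z)\},$$
where $W$ is continuous and each $W(z)$ is uniform on $(0,1)$. A $W$ constant in $z$ always gives a nondecreasing right-continuous process. It thus suffices to reach the distance $4\varepsilon$, for fixed $\varepsilon\in(0,\frac12)$, when $(y-x)\sqrt l$ is large.

Let $W_0,\Theta,\Theta'$ be independent and uniform on $(0,1)$. Let $g$ be the $1$-periodic tent function with $g(0)=\varepsilon$ and $g(\frac12)=1-\varepsilon$. If $W_0\notin[\varepsilon,1-\varepsilon]$, put $W\equiv W_0$. Otherwise put
$$W(z)=g\Big(\Theta+\Theta'\,\frac{z-x}{y-x}\Big).$$
Each $W(z)$ is uniform on $(0,1)$. In the second case $W(x)$ and $W(y)$ are independent, so the distance is at most $1-(1-2\varepsilon)^2\le4\varepsilon$.

By Chebyshev's inequality and the local limit theorem, for large $l$,
$$-\partial_zb_z(k)=l\,P(\mathrm{Bin}(l-1,z)=k)\ge c(\varepsilon)\sqrt l\quad\text{whenever }\ \varepsilon/2\le b_z(k)\le1-\varepsilon/2.$$
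The Lipschitz constant of $W$ is at most $2/(y-x)$. Hence, for $(y-x)\sqrt l$ large, $z\mapsto b_z(k)-W(z)$ is strictly decreasing near each of its zeros. So $R$ is nondecreasing and right-continuous. ∎

We shall build a sequence $(U_i)_{i\in\mathbb Z}$ through the configurations $\eta_i(z)=1_{[U_i\le z]}$, letting $z$ increase. A configuration is *$z$-Bernoulli* if its coordinates are independent with mean $z$. The *ordinary evolution* from level $u$ turns each zero into a one at an independent level, uniform on $(u,1)$. It carries a $u$-Bernoulli configuration to $z$-Bernoulli ones. For a finite set $B\subset\mathbb Z$, put $S_B(z)=\sum_{i\in B}(\eta_i(z)-z)$.

We now describe another evolution, called a *stage*. It has parameters $u\in[\frac14,\frac12)$, $K\ge1$ and a large integer $m$. It starts from a $u$-Bernoulli configuration and runs up to $v=u+1/\log m$.

A stage applies Lemma 2 only on blocks which fill a fraction $O(1/K)$ of the time but carry nearly all the variance. Searching many scales for intervals with unusually large increments is an idea from the study of the variation of Brownian paths (see Taylor [14]).

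Let $G$ be standard normal, $\varepsilon=P(|G|>K)\le K^{-2}$ and $H=\lceil1/(K\varepsilon)\rceil$. Integers $d_1,\dots,d_H$ and positive numbers $\sigma_0,\dots,\sigma_H$, depending only on $K$, are fixed below.

*Blocks.* Independently, each site is a start of height $0$ with probability $1/m$, and each start of height $h-1$ is also a start of height $h$ with probability $1/d_h$. A block of height $h$ runs from one start of height $h$ to the site preceding the next. Let $\mathcal P$ denote these nested partitions.

A typical block $B$ of height $h\ge1$, say the first to start at a positive site, consists of $k_B$ independent typical blocks of height $h-1$, its children. Here $k_B$ is geometric with mean $d_h$. A typical block of height $H$ has geometric length with mean $\lambda=md_1\cdots d_H$.

*Selection.* For $B$ of height $0$, put $Y_B=S_B(u)/\sqrt{mu(1-u)}$. For $B$ of height $h\ge1$, let $Y'_B$ be the sum of the values $Y$ of its children. We *select* $B$ if
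$$|Y'_B|>K\sigma_{h-1}\sqrt{k_B},$$
or if an independent coin belonging to $B$ shows heads, which has probability $\varepsilon$. Put $Y_B=0$ if $B$ is selected, and $Y_B=Y_B'$ otherwise.

*Choice of the constants.* As $m\to\infty$, the pair $(|B|/m,Y_B)$ for a typical block of height $0$ tends in law to $(\mathcal E,\sqrt{\mathcal E}\,G)$, with $\mathcal E$ standard exponential and independent of $G$. Call *limit model* the same scheme run on independent copies of this pair. In that model, let $\sigma_h^2=EY_B^2$ for $B$ of height $h$. All the $Y_B$ are then symmetric.

Suppose the lower heights fixed and let $d_h\to\infty$. By the law of large numbers and the central limit theorem,
$$\Big(\frac{k_B}{d_h},\ \frac{|B|}{E|B|},\ \frac{Y'_B}{\sigma_{h-1}\sqrt{k_B}}\Big)\longrightarrow(\mathcal E,\mathcal E,G)\quad\text{in law},$$
and the first two coordinates are uniformly integrable. Thus $E(|B|;B\text{ selected})/E|B|\to2\varepsilon-\varepsilon^2$. Also $\sigma_h^2/(d_h\sigma_{h-1}^2)$ tends to $(1-\varepsilon)E(G^2;|G|\le K)<1-K^2\varepsilon$. We fix $d_h$ so large that, in the limit model,

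$$E(|B|;\,B\text{ selected})<3\varepsilon E|B|,\qquad0<\sigma_h^2\le(1-K^2\varepsilon)\,d_h\sigma_{h-1}^2.\tag{3.1}$$

*Evolution.* Sites lying in no selected block follow the ordinary evolution. Let $A$ be a maximal selected block, and let $N(z)$ be the vector of the numbers of ones in its blocks of height $0$.

Given $\mathcal P$ alone, let $\Pi$ be the law of the path $N$ under the ordinary evolution. Its marginals $\pi_z$ are products of binomial laws. Put $q_A=P(A\text{ selected}\mid\mathcal P)\ge\varepsilon$ and $\kappa=\varepsilon/q_A$. Because of the coin, the law of the ordinary path given that $A$ is selected has the form $\kappa\Pi+(1-\kappa)\Pi'$. Its marginals $\nu_z$ satisfy

$$\nu_z\le\pi_z/q_A\le\pi_z/\varepsilon.\tag{3.2}$$

Divide $[u,v]$ into $\lfloor\sqrt m/\log^2m\rfloor$ equal steps $[z_t,z_{t+1}]$. On each step, let $\Pi_t^*$ be the law of a vector of independent processes from Lemma 2, one for each block of height $0$ in $A$. Then $\kappa\Pi^*_t+(1-\kappa)\Pi'$ is a law on nondecreasing paths over this step, again with marginals $\nu_z$.

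Starting from the actual value $N(u)$, we draw the path on each successive step from this law, conditioned on its initial value. In each block of height $0$, the zeros become ones in a uniformly random order.

All auxiliary variables are taken from new i.i.d. families indexed by the sites. Those serving a block are attached to its first site. Finally, let $\mathcal Z$ be the set of the $z_t$ with $t$ a multiple of $\lceil\log m\rceil$, so that $\#\mathcal Z=m^{1/2+o(1)}$.

**Lemma 3.** *Fix $u$ and $K$. For all large $m$:*

*(a) given $\mathcal P$, the configuration $\eta(z)$ is $z$-Bernoulli, for each $z\in[u,v]$;*

*(b) a given site lies in a selected block with probability at most $6/K$;*

*(c) for a typical block $B$ of height $H$ and distinct $z,z'\in\mathcal Z$, we have $|ES_B(z)S_B(z')|\le e^{-K}\lambda$.*

*Proof.* (a) Given $\mathcal P$, the blocks of height $H$ are independent, so consider one of them. Let $\mathcal S$ be its family of maximal selected blocks.

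The event $[\mathcal S=\{A_1,\dots,A_r\}]$ requires that each $A_i$ be selected. This depends only on $\eta(u)$ in $A_i$ and on the coins of $A_i$ and its sub-blocks. It also requires that no block other than the $A_i$ and their sub-blocks be selected when we set $Y_{A_i}=0$. This depends only on the remaining data.

Given $\mathcal P$ and $\mathcal S$, the $A_i$ and the rest of the block are therefore independent, both in the stage and in the ordinary evolution. The two evolutions agree on the rest. On $A_i$ both give $N(z)$ the law $\nu_z$, and both give a configuration whose law is invariant under permutations inside blocks of height $0$. Hence they give $\eta(z)$ the same law.

(b) The law of the tree of sub-blocks of a typical block does not depend on $m$. Realize the lengths of its blocks of height $0$ as $\lceil-\mathcal E_i/\log(1-1/m)\rceil\le m\mathcal E_i+1$, with independent standard exponential $\mathcal E_i$.

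Fix the tree and the $\mathcal E_i$, and let $m\to\infty$. The values $Y$ at height $0$ tend in law to independent variables $N(0,\mathcal E_i)$, with bounded fourth moments. The selection rule is almost surely continuous at this limit, since the thresholds are positive. By dominated convergence, the first inequality of (3.1) holds for large $m$.

A given site lies in a selected block of height $h$ with probability $E(|B|;B\text{ selected})/E|B|$, for $B$ typical of that height. The sum over $h$ is at most $3\varepsilon H\le6/K$.

(c) Keep the tree and the $\mathcal E_i$ fixed, and write $Z_A=S_A/\sqrt{mu(1-u)}$. Let $B_0$ be the set of sites of $B$ lying in no selected block. Then
$$Z_B=Z_{B_0}+\sum_{A\in\mathcal S}Z_A,$$
and the terms are independent given $\mathcal S$. There are finitely many possible $A$. The following three estimates are uniform in the levels.

First, $Z_{B_0}(u)=Y_B$. Under the ordinary evolution, $Z_A(z)-Z_A(u)\to0$ in $L^2$ for every sub-block $A$, since $v-u\to0$. Summing over blocks of height $0$ gives $Z_{B_0}(z)-Y_B\to0$ in $L^2$.

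Second, the mean of $Z_A(z)$ under $\nu_z$ is $q_A^{-1}E(Z_A(u);A\text{ selected})+o(1)$. It tends to $0$, because the Gaussian limit and the selection rule are invariant under a change of all signs.

Third, the covariance of $Z_A(z)$ and $Z_A(z')$ given $\mathcal S$ tends to $0$ for distinct $z,z'\in\mathcal Z$. To see this, let $R_t$ be the transition kernel of $\Pi_t^*$ from $z_t$ to $z_{t+1}$. At a state $y$, the Markov chain $(N(z_t))$ uses $R_t$ with probability $\kappa\pi_{z_t}(y)/\nu_{z_t}(y)$, which is at least $\varepsilon$ by (3.2). So its kernel is $\varepsilon R_t+(1-\varepsilon)Q_t$ for some kernel $Q_t$. The steps have length at least $m^{-1/2}\log m$, so (3.2) and Lemma 2 give
$$\max_t\ \sum_y\nu_{z_t}(y)\,\varepsilon\,\|R_t(y,\cdot)-\pi_{z_{t+1}}\|_{TV}=o(1).$$

For fixed $T$, replacing $R_t(y,\cdot)$ by $\pi_{z_{t+1}}$ during $T$ steps therefore changes the law of the chain by $o(1)$. The new chain forgets its initial state except with probability $(1-\varepsilon)^T$. Thus the law of $(N(z_t),N(z_{t+T}))$ is within $2(1-\varepsilon)^T+o(1)$ of the product of its marginals. By the Markov property, the same holds for larger separations. Fourth moments are bounded by (3.2), and $T$ is arbitrary, so the covariance tends to $0$.

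Together these estimates show that $E(Z_B(z)Z_B(z')\mid\mathcal P)$ tends, uniformly in distinct $z,z'\in\mathcal Z$, to the conditional mean of $Y_B^2$ in the limit model. By (a), it is dominated by $c\sum(\mathcal E_i+1)$. Hence
$$EZ_B(z)Z_B(z')\to\sigma_H^2\le(1-K^2\varepsilon)^Hd_1\cdots d_H\le e^{-K}\lambda/m$$
uniformly. Since $u(1-u)\le\frac14$, (c) follows. ∎

**Lemma 4.** *There are a strictly stationary absolutely regular sequence $(U_i)_{i\in\mathbb Z}$, uniform on $[0,1]$ and satisfying (H1), integers $n_j\to\infty$, and finite sets $\mathcal Z_j\subset[\frac14,\frac12]$, with the following property.*

*Let $U^1,\dots,U^q$ be independent copies of $U$, and put $S^l_n(z)=\sum_{i=1}^n(1_{[U^l_i\le z]}-z)$. If $b_l>0$ and the integers $n_{j,l}$ satisfy $n_{j,l}/n_j\to\gamma_l>0$, then*

$$W_j=(n_j\log n_j)^{-1/2}\max_{z\in\mathcal Z_j}\sum_{l=1}^qb_lS^l_{n_{j,l}}(z)\ \longrightarrow\ w=\frac12\Big(\sum_{l=1}^qb_l^2\gamma_l\Big)^{1/2}\quad\text{in probability.}\tag{3.3}$$

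*Proof.* Start from $\eta(0)=0$. At level $u_j=\frac12-2^{-j-1}$, $j\ge1$, run a stage with $K_j=2^j$ and $m=m_j$, ending before $u_{j+1}$. Use the ordinary evolution elsewhere, with $\eta(\frac12)=\lim\eta(u_j)$. Let $U_i$ be the level at which site $i$ becomes a one.

By Lemma 3(a), $U$ is uniform and satisfies (H1). It is a shift-commuting function of an i.i.d. sequence $\omega=(\omega_i)$ which collects the auxiliary variables, so it is stationary.

Put $n_j=\lceil m_j^{1+1/j}\rceil$. We choose the $m_j$ successively, so large that Lemma 3 applies and

$$\lambda_j(\log m_j)^7\le n_j/j,\qquad m_j\ge2^j(2\rho_j+1).\tag{3.4}$$

The integer $\rho_j$, defined below, depends only on the earlier stages.

*Absolute regularity.* Let $\tilde\omega$ be an independent copy of $\omega$. Let $\omega^+$ equal $\omega$ at the sites $i>0$ and $\tilde\omega$ elsewhere. Let $\omega^-$ equal $\omega$ at the sites $i\le0$ and $\tilde\omega$ elsewhere. Then $\omega^+$ and $\omega^-$ are independent.

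Let $r_j$ be the least $r\ge0$ such that the path $(\eta_i(z))_{z\le u_j}$ is the same for $\omega$ and $\omega^+$ when $i>r$, and the same for $\omega$ and $\omega^-$ when $i<-r$. Each stage acts separately on its blocks of top height, so $r_j$ is almost surely finite, by induction. Choose $\rho_j$ with $P(r_j>\rho_j)\le2^{-j}$.

By (3.4) and Lemma 3(b), the following hold except with probability $c2^{-j}$:

- $r_j\le\rho_j$;
- no block of stage $j$ starts in $[-\rho_j,\rho_j]$, for any of $\omega,\omega^+,\omega^-$;
- the site $0$ lies in no selected block of stage $j$, for any of $\omega,\omega^+,\omega^-$.

On this event, a block meeting the positive sites either contains $0$ and is not selected, or lies beyond $\rho_j$ and has the same data for $\omega$ and $\omega^+$. The same holds on the left with $\omega^-$. The ordinary evolution acts site by site, so $r_{j+1}=r_j$.

By the Borel–Cantelli lemma, $r_\infty=\sup r_j$ is almost surely finite. Hence $\beta(2k+2)\le P(r_\infty>k)\to0$.

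*Convergence (3.3).* Write $n=n_j$, $\lambda=\lambda_j$ and $M=\#\mathcal Z_j$, so that $\log M\sim\frac12\log n$. Lemma 1(a) and the union bound give $E(W_j-w)^+\to0$. It remains to show that $\liminf EW_j\ge w$.

Replace $S^l_{n_{j,l}}$ by the sum over the first $\lfloor n_{j,l}/\lambda\rfloor$ top blocks of stage $j$ which start at positive sites. The symmetric difference of the two index sets is determined by $\mathcal P$, and its mean size is $O(\lambda+\sqrt{\lambda n})=o(n)$. By Lemmas 3(a) and 1(a), the expected maximum changes by $o(\sqrt{n\log n})$.

We now have a sum of $O(n/\lambda)$ independent centered vectors $b_l(S_B(z))_{z\in\mathcal Z_j}$. By the same lemmas, each satisfies $E\|\cdot\|_\infty^3\le c(\lambda\log M)^{3/2}$. So does the centered Gaussian vector with the same covariance.

We use Lindeberg's method with a smoothed maximum, as in [3]. Let
$$\phi(y)=t^{-1}\log\sum_ze^{ty_z},\qquad t=n^{-1/2}\log M.$$
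Then $|\phi(y)-\max y_z|\le\sqrt n$, and the third derivative of $\phi$ in a direction $y'$ is at most $8t^2\|y'\|_\infty^3$ in modulus. By Taylor's formula, replacing the vectors one at a time by Gaussian ones changes $E\phi$ by at most
$$c\,(n/\lambda)\,t^2(\lambda\log M)^{3/2}=c\sqrt\lambda\,(\log M)^{7/2}=o(\sqrt n).$$

The levels in $\mathcal Z_j$ tend to $\frac12$. By Lemma 3(a) and (c), the resulting Gaussian sum $\Gamma$ therefore satisfies $E(\Gamma_z-\Gamma_{z'})^2\ge(2-o(1))w^2n$ for $z\ne z'$.

The Sudakov–Fernique inequality ([15], Theorem 7.2.11) says that the expected maximum of a centered Gaussian vector increases with the variances of its increments. Comparison with independent coordinates gives
$$E\max_z\Gamma_z\ge(1-o(1))\,w\sqrt{2n\log M}=(1-o(1))\,w\sqrt{n\log n}.\qquad∎$$

The next lemma is modelled on Rio's Fuk–Nagaev inequality ([13], Theorem 6.2). That inequality does not apply here, since (H2) gives no mixing bound for the indicators of a box. We use instead the fact that the deficit
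$$T_k(A)=\sum_{i=1}^k\big(\mu(A)-1_A(X_i)\big)$$
grows by at most $\mu(A)$ at each step. Write $Q(x)=\{y:y\le x\}$ for $x\in[-\infty,\infty]^p$.

**Lemma 5.** *Assume (H2) with $V<\infty$. Let $1_A$ be a sum of at most $q$ terms $\pm1_{Q(x)}$, with $\mu(A)>0$. For integers $1\le r\le n$, put $\ell=\lceil\sqrt{n/r}/\mu(A)\rceil$. Then, with $c$ absolute,*

$$P\Big(\max_{k\le n}T_k(A)>cq^2\sqrt{Vnr}\Big)\le q\big(e^{-r}+8\mu(A)^2\ell\,a(\ell)\big).\tag{3.5}$$

*Proof.* Fix one of the $q$ levels $x$. Put $S_k=k(F_k(x)-F(x))$, $\mathcal F_k=\mathcal M_1^k(x)$, $L=\lceil n/r\rceil$ and $y=(8c_0VL)^{1/2}$. For a positive multiple $b$ of $\ell$, let
$$E_b=\Big[\max_{k\le L}|S_{b+k}-S_b|>y\Big].$$
By Lemma 1(b), $P(E_b)\le\frac18$. Call $b$ *bad* if $P(E_b\mid\mathcal F_{b-\ell})>\frac14$. Then
$$\tfrac14P(b\text{ bad})\le P(E_b,\ b\text{ bad})\le\tfrac18P(b\text{ bad})+a(\ell).$$
So the probability that at least $r$ multiples $b<n$ are bad is at most $8na(\ell)/(r\ell)\le8\mu(A)^2\ell a(\ell)$.

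Define *trials* $(b_i,\tau_i]$ as follows. Put $b_1=\ell$. Let $\tau_i$ be the first $k>b_i$ such that $|S_k-S_{b_i}|>y$ or $k=b_i+L$. Let $b_{i+1}$ be the least multiple of $\ell$ which is at least $\tau_i+\ell$. The $b_i-\ell$ are stopping times.

Let $I_i$ indicate that $b_i$ is not bad and $E_{b_i}$ occurs. It is $\mathcal F_{b_{i+1}-\ell}$-measurable, and $E(I_i\mid\mathcal F_{b_i-\ell})\le\frac14$. By Azuma's inequality, $P(I_1+\dots+I_{8r}\ge6r)\le e^{-r}$.

A trial for which $E_{b_i}$ fails has length $L$, so at most $r$ of these start before $n$. Outside the two exceptional events, therefore, fewer than $8r$ trials start before $n$. The rest of $(0,n]$ lies in at most $8r$ gaps, each of length at most $2\ell$. On any subinterval of a trial, $S$ changes by at most $2(y+1)$.

Do this separately for each of the $q$ levels. The times belonging to some gap contribute at most $16qr\ell\mu(A)\le32q\sqrt{nr}$ to $T_k(A)$. The other times in $(0,k]$ form at most $8qr+1$ intervals. Each of these lies in a single trial of every level, so it contributes at most $2q(y+1)$. Since $y\le c\sqrt{Vn/r}$, we obtain (3.5). ∎

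A *box* is a product of intervals $(s,t]$, possibly unbounded. The following is a weighted form of a standard device in range searching (Bentley and Maurer [1]).

**Lemma 6.** *Let $\nu$ be a measure on $\mathbb R^p$ of finite mass $\delta$, with atomless marginals, and let $b\ge2$, $h\ge1$ be integers. There is a family of at most $(hb^{h+1})^p$ boxes, whose masses add up to at most $(hb^2)^p\delta$, with the following property. Every box is a disjoint union of at most $(2h)^p$ members of the family and a remainder of mass at most $2pb^{-h}\delta$.*

*Proof.* For $p=1$, cut the line into $b^h$ intervals of equal mass, and view them as the leaves of a $b$-ary tree. Take all unions of consecutive children of a node. Each of the $h$ generations supplies at most $b^{h+1}$ intervals, of total mass at most $b^2\delta$. Apart from portions of two leaves, any interval is a disjoint union of at most two members per generation.

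For $p>1$, apply this to the first marginal. For each interval $I$ obtained, apply the induction hypothesis to $\nu(I\times\cdot)$. The numbers of boxes and the mass factors multiply, and the relative errors add. ∎

**Proof of theorem 1.** (i) Take the product grid of the marginal quantiles of step $1/\lceil\sqrt n\,\rceil$, including $\pm\infty$. It has at most $cn^{p/2}$ points. By monotonicity, for $k\le n$, the quantity $kD_k$ exceeds the maximum of $k|F_k-F|$ on the grid by at most $p\sqrt n$. Lemma 1(a) gives
$$P\Big(\max_{k\le n}kD_k>p\sqrt n+\sqrt{(p/4+\varepsilon)n\log n}\Big)\le cn^{-2\varepsilon}.$$
Apply the Borel–Cantelli lemma along $n=\lceil(1+\varepsilon)^s\rceil$, and let $\varepsilon\to0$.

(ii) We first describe how to *interleave* independent copies $U^l$ of the sequence of Lemma 4, according to a stationary sequence of labels $(J_i)_{i\in\mathbb Z}$ independent of them. The sites with label $l$ receive, in increasing order, the successive terms of $U^l$, and $U_1^l$ goes to the first positive such site. Call the result $(\tilde U_i)$, and put $N_l(n)=\#\{1\le i\le n:J_i=l\}$.

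The sequence $(J_i,\tilde U_i)$ is stationary, because each $U^l$ is. Given $J$, and for any levels $z_l\in[0,1]$, the events $[\tilde U_i\le z_{J_i}]$ are independent with probabilities $z_{J_i}$.

Now let the $J_i$ be i.i.d. and uniform on $\{1,\dots,p\}$. Let $X_i$ have $1+\tilde U_i$ as its $J_i$-th coordinate, and new independent uniform variables on $[0,1]$ as its other coordinates. This sequence is stationary, satisfies (H1), and has a density bounded by $1/p$ which vanishes outside $C$.

Given $J$, replace the terms of each $U^l$ used after time $k$ by those of an independent copy. The cost in total variation is at most $\sum_l\beta_U(N_l(k)+1)$. After this replacement, $(X_i)_{i\le0}$ and $(X_i)_{i>k}$ are independent given $J$. Their conditional laws depend only on $(J_i)_{i\le0}$ and $(J_i)_{i>k}$ respectively, so they are independent. Thus
$$\beta_X(k+1)\le\sum_lE\beta_U(N_l(k)+1)\to0.$$

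Finally, for $x=(1+z_1,\dots,1+z_p)$ with $z_l\in[0,1]$,
$$n(F_n(x)-F(x))=\sum_{l=1}^pS^l_{N_l(n)}(z_l)+\sum_{l=1}^pz_l\big(N_l(n)-n/p\big).$$
The last sum is $O(\sqrt n)$ in probability, uniformly in $x$. The $z_l$ can be chosen separately. Condition on $J$, and apply (3.3) to each copy with $q=1$, $b_1=1$ and $\gamma_1=1/p$. The maximum of $\theta_{n_j}^{-1}(F_{n_j}(x)-F(x))$ over $z_1,\dots,z_p\in\mathcal Z_j$ then tends in probability to $p/(2\sqrt p)=\sqrt p/2$. It converges almost surely along a subsequence, and with (i) this proves (2.2). ∎

**Proof of theorem 2.** (i) Constants now depend only on $p$. For $k\ge0$, put $b_k=2^{2^k}$ and $\delta_k=b_k^{-4p}$, so that $\delta_{k+1}=\delta_k^2$. Let $\mathcal G_k$ be the product grid of the marginal quantiles of step $\delta_k$, including $\pm\infty$. These grids are nested.

A *slab* of $\mathcal G_k$ is obtained by confining one coordinate between two consecutive quantiles. There are $p/\delta_k$ slabs, each of mass $\delta_k$.

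Let $x_k^-\le x\le x_k^+$ be the points of $\mathcal G_k$ nearest to $x$. Each of the sets $Q(x^-_{k+1})\setminus Q(x_k^-)$ and $Q(x_k^+)\setminus Q(x_{k+1}^+)$ is a disjoint union of $p$ boxes, each having its vertices in $\mathcal G_{k+1}$ and lying in a slab of $\mathcal G_k$. In all there are at most $c\delta_k^{-4p}$ such boxes.

Decompose them by Lemma 6, applied to the restriction of $\mu$ to each slab, with $b=b_k$ and $h=8p^2$. The remainders have mass at most $2p\delta_k^{2p+1}$. Let $\mathcal A_k$ consist of all the members used and all the remainders. Add to $\mathcal A_0$ the sets $Q(x)$, $x\in\mathcal G_0$, and their complements.

The indicator of each $A\in\mathcal A_k$ is a sum of at most $q=2^p(1+(2h)^p)$ terms $\pm1_{Q(x)}$. For some $c_1\ge1$,

$$\#\mathcal A_k\le\exp(c_12^k),\qquad\sum_{A\in\mathcal A_k}\mu(A)^2\le c\,\delta_kb_k^{2p}+c\,\delta_k^2\le c\,\delta_k^{1/2}.\tag{3.6}$$

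Let $n=2^s$ with $s$ large, and let $K=\lceil\log_2s\rceil$, so that $\delta_K\le1/n$. For $m\le n$, monotonicity gives
$$m(F(x)-F_m(x))\le p+T_m(Q(x_K^-)),\qquad m(F_m(x)-F(x))\le p+T_m(\mathbb R^p\setminus Q(x_K^+)).$$
Both sets on the right are disjoint unions of a bounded number of members of each $\mathcal A_k$, $k<K$. Hence

$$mD_m\le p+c\sum_{k<K}\max_{A\in\mathcal A_k}T_m(A)^+.\tag{3.7}$$

Sets of mass zero have $T_m(A)\le0$. To the other $A\in\mathcal A_k$, $k<K$, apply Lemma 5 with
$$r=r_{k,s}=\big\lceil2c_1\sqrt{2^ks}\,\big\rceil\le n.$$
Since $2^k\le s$, the exponential terms of (3.5) add up to at most $qKe^{-\sqrt s}$, which is summable in $s$.

For the other terms, fix $k$ and $A$. The number $(2^s/r_{k,s})^{1/2}\ge1$ at least doubles when $s$ increases by $3$. So each interval $[2^i,2^{i+1})$ contains the length $\ell=\ell_s$ of Lemma 5 for a bounded number of values of $s$. Since $a$ is nonincreasing,
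$$\sum_s\ell_sa(\ell_s)\le c\sum_i2^ia(2^i)\le cV.$$
By (3.6), these terms have a finite sum over $s$, $k$ and $A$.

The Borel–Cantelli lemma and (3.7) now give, almost surely for large $s$,
$$\max_{m\le2^s}mD_m\le p+c\sqrt{V2^s}\sum_{k<K}(2^ks)^{1/4}\le c\sqrt{V2^ss}.$$
This proves (2.3).

(ii) It is enough to treat $p=1$. Appending i.i.d. uniform coordinates neither increases $\bar\alpha$ nor decreases $D_n$. We may replace $a(k)$ by $\min(a(k),1/k)$, whose sum still diverges by Cauchy's condensation test.

Let $(L_i)_{i\in\mathbb Z}$ be i.i.d., with $P(L_0=l)=(a(l)-a(l+1))/(2l)$ for $l\ge2$ and the remaining mass at $1$. Then

$$EL_0<\infty,\qquad EL_0^2=\infty,\qquad E(L_0-k)^+\le a(k)/2\quad(k\ge1).\tag{3.8}$$

Let $g(t)$ be the least $i$ such that $i\le t<i+L_i$. The number of $t$ with $g(t)=i$ is
$$J_i=(L_i-R_i)^+,\qquad\text{where } R_i=\max_{i'<i}(i'+L_{i'}-i).$$
The variable $R_i$ is finite, is independent of $L_i$, and vanishes with probability $\prod_{k\ge1}P(L_0\le k)>0$. So $\gamma_l=P(J_0=l)$ satisfies $\sum l^2\gamma_l=\infty$.

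Interleave copies $U^l$, $l\ge0$, independent of $(L_i)$, according to the labels $J_i$, and put $X_t=\tilde U_{g(t)}$. This sequence is stationary and uniform on $[0,1]$.

For fixed $x$, the pairs $(L_i,1_{[\tilde U_i\le x]})$ are i.i.d. The events $[X_t\le x]$, $t\le0$, depend only on the pairs with $i\le0$. For $t\ge k$ they agree with the events computed from the pairs with $i\ge1$ alone, unless $i+L_i>k$ for some $i\le0$. Hence $\bar\alpha(k)\le2E(L_0-k)^+\le a(k)$.

Uniformly in $z\in[0,1]$, the quantity $n(F_n(z)-z)$ differs from $\sum_ll\,S^l_{N_l(n)}(z)$ by at most $R_1+R_{n+1}$. Passing to a subsequence of $(n_j)$, we may suppose this error to be almost surely $o(\sqrt{n_j})$. It remains to show that $\limsup W_j^*=\infty$ almost surely, where
$$W_j^*=(n_j\log n_j)^{-1/2}\max_{z\in\mathcal Z_j}\sum_{l\ge1}l\,S^l_{N_l(n_j)}(z).$$

Condition on $(L_i)$. By the ergodic theorem $N_l(n)/n\to\gamma_l$, and labels with $\gamma_l=0$ do not occur. Fix $q$, and let $z^*\in\mathcal Z_j$ maximize the sum over $l\le q$.

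Given $U^1,\dots,U^q$, the sum over $l>q$ at $z^*$ is a weighted sum of independent centered Bernoulli variables with parameter in $[\frac14,\frac12]$. Its fourth moment is at most three times its squared variance. By Hölder's inequality, it is nonnegative with probability at least $1/12$. Hence, by (3.3),
$$\liminf_jP\Big(W_j^*\ge\tfrac12\Big(\sum_{l\le q}l^2\gamma_l\Big)^{1/2}-1\ \Big|\ (L_i)\Big)\ge\frac1{12}.$$

Letting $q\to\infty$, we find that $[\limsup W_j^*=\infty]$ has conditional probability at least $1/12$. By Theorem 1(i), deleting finitely many $U^l$ from the sum changes this event only by a null set. Kolmogorov's zero-one law, applied to the independent sequences $U^l$, shows that its conditional probability is one. ∎
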